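\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Symmetry and stability for phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase retrieval by a frame is stable when the moduli of the frame
coefficients determine each vector, up to a global phase, in a Lipschitz
manner. Alharbi, Alshabhi, Freeman, and Ghoreishi showed that the span of any
pair of vectors contains an orthogonal pair whose stability ratio is at least
as bad. We give a short proof of their theorem. After the phases of two frame
coefficients are exchanged, the estimate at the heart of the theorem becomes
the triangle inequality. It needs no differentiation, convexity argument,
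division, or separation into cases. The same argument covers real scalars,
complex scalars, and vector-valued measurements.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real or complex Hilbert space and let $(\Omega,\mu)$ be a
measure space. A weakly measurable family $(x_t)_{t\in\Omega}$ in $H$ is
called a {\em continuous frame} when, for some $0<A\leq B<\infty$,
\begin{equation}
A\|x\|^2\leq\int_\Omega|\langle x,x_t\rangle|^2\,d\mu(t)\leq B\|x\|^2
\qquad\text{for every }x\in H.
\end{equation}
Its {\em analysis operator} $\Theta:H\to L_2(\Omega)$ sends $x$ to the
function $t\mapsto\langle x,x_t\rangle$. Ordinary frames correspond to
counting measure.

In phase retrieval one tries to reconstruct $x$ from $|\Theta x|$ alone; see
\cite{GKR} for the background and the applications. These data do not change
when $x$ is multiplied by a unimodular scalar, so the error of a
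reconstruction is measured by
\[
d(x,y)=\min_{|\lambda|=1}\|x-\lambda y\|.
\]
The frame does {\em phase retrieval} when $|\Theta x|=|\Theta y|$ forces
$d(x,y)=0$. It does {\em $C$-stable phase retrieval}, for a given $C>0$, when
\begin{equation}\label{E:stable}
d(x,y)\leq C\big\||\Theta x|-|\Theta y|\big\|
\qquad\text{for every }x,y\in H.
\end{equation}

The subject of this note is the following theorem of Alharbi, Alshabhi,
Freeman, and Ghoreishi, which reduces \eqref{E:stable} to orthogonal pairs
with no loss in the constant. The hypothesis $d(x,y)>0$, implicit in their
statement, says only that the first quotient is defined.

\begin{thm}[{\cite[Theorem 1.1]{AAFG}}]\label{T:intro}
Suppose that $\Theta$ is the analysis operator of a continuous frame of $H$
and that $x,y\in H$ satisfy $d(x,y)>0$. Then $\operatorname{span}\{x,y\}$
contains orthogonal vectors $x_o,y_o$ for which $\|y_o\|\leq\|x_o\|=1$ and
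\[
\frac{\big\||\Theta x|-|\Theta y|\big\|}{d(x,y)}
\geq\frac{\big\||\Theta x_o|-|\Theta y_o|\big\|}{d(x_o,y_o)}
=\frac{\big\||\Theta x_o|-|\Theta y_o|\big\|}{(1+\|y_o\|^2)^{1/2}}.
\]
\end{thm}

The theorem has been applied to perturbations of frames \cite{AFGLS} and
appears in the study of condition numbers \cite{XXX}. Freeman, Oikhberg,
Pineau, and Taylor gave a version for Banach lattices
\cite[Section 3.2]{FOPT}, which is the starting point of \cite{ADRT}.
Needell, Plan, Szczepanski, and Y{\i}lmaz extended the reduction to operator
measurements \cite[Theorems 1.8 and 1.9]{NPSY}. Carstensen and
Illescas-Fiorito formalized it in Lean for measurement maps satisfying what
they call the mixing inequality, and in particular for frames \cite{CI}.

The proof in \cite{AAFG} subtracts a growing multiple of $x+y$ from both
vectors until they become orthogonal. Most of the work lies in showing that
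the gap between the moduli of their frame coefficients decreases along the
way. In Section \ref{S:ortho} we keep the orthogonal pair of \cite{AAFG}, up
to scale, and replace this work by a single factorization. What makes the
factorization possible is that $|p\alpha+q\beta|=|p\beta+q\alpha|$ for real
$p,q$ and unimodular $\alpha,\beta$. This symmetry is classical: it is the
condition in Ficken's characterization of inner product spaces \cite{F}, and
the symmetry lemma behind the Poisson kernel in \cite[Chapter 1]{ABR}. Our
contribution is its use in the present problem, which we have not seen
elsewhere. After the proof we compare it step by step with that of
\cite{AAFG}. We have not made such a comparison with the proofs of the more
general statements in \cite{FOPT,NPSY} or with the code of \cite{CI}.

In Section \ref{S:op} we observe that the argument applies equally to
measurements of the form $\|Tx\|$, and so to phase retrieval by projections
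and by semidefinite operators.

\section{Symmetry and orthogonality}\label{S:ortho}

Fix a continuous frame $(x_t)_{t\in\Omega}$ of $H$ with analysis operator
$\Theta$, and write
\[
\Psi(x,y)=\frac{\big\||\Theta x|-|\Theta y|\big\|}{d(x,y)}
\qquad\text{whenever }d(x,y)>0.
\]
This ratio is unaffected by interchanging the two vectors, by scaling both
by the same positive number, or by multiplying one by a unimodular scalar.
If $u\perp v$, then Pythagoras' theorem gives
\begin{equation}\label{E:pyth}
d(u,v)=\|u-v\|=(\|u\|^2+\|v\|^2)^{1/2}.
\end{equation}
This accounts for the equality in Theorem \ref{T:intro}, and the rest of
that theorem reads as follows.

\begin{thm}\label{T:ortho}
If $d(x,y)>0$, then $\operatorname{span}\{x,y\}$ contains orthogonal vectors
$x_o,y_o$ with $\|y_o\|\leq\|x_o\|=1$ and $\Psi(x_o,y_o)\leq\Psi(x,y)$.
\end{thm}

\begin{proof}
Multiply $y$ by a unimodular scalar so that $\langle x,y\rangle\geq0$. The
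real polynomial
\[
r\longmapsto\langle x-ry,\,y-rx\rangle
=(1+r^2)\langle x,y\rangle-r(\|x\|^2+\|y\|^2)
\]
is nonnegative at $0$ and equals $-\|x-y\|^2$ at $1$, so it has a root
$r\in[0,1]$. Then $u=x-ry$ and $v=y-rx$ are orthogonal, and
\begin{equation}\label{E:den}
d(u,v)=\|u-v\|=(1+r)\|x-y\|\geq(1+r)\,d(x,y)>0.
\end{equation}

For $t\in\Omega$, write $\langle x,x_t\rangle=p\alpha$ and
$\langle y,x_t\rangle=q\beta$ with $p,q\geq0$ and $|\alpha|=|\beta|=1$. We
may exchange the two phases in $|\langle v,x_t\rangle|$, that is,
\begin{equation}\label{E:swap}
|q\beta-rp\alpha|=|q\alpha-rp\beta|,
\end{equation}
because both sides have square
$q^2+r^2p^2-2rpq\operatorname{Re}(\alpha\overline\beta)$. By the triangle
inequality,
\begin{equation}\label{E:num}
\begin{aligned}
\big||\langle u,x_t\rangle|-|\langle v,x_t\rangle|\big|
&=\big||p\alpha-rq\beta|-|q\alpha-rp\beta|\big|\\
&\leq|(p-q)(\alpha+r\beta)|\leq(1+r)|p-q|.
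\end{aligned}
\end{equation}
Taking $L_2$ norms gives
$\big\||\Theta u|-|\Theta v|\big\|\leq(1+r)\big\||\Theta x|-|\Theta y|\big\|$,
so $\Psi(u,v)\leq\Psi(x,y)$ by \eqref{E:den}. To obtain $(x_o,y_o)$, put the
longer of $u,v$ first and divide both by its norm.
\end{proof}

The proof covers linearly dependent vectors and vanishing frame coefficients
as it stands. A zero coefficient may be given any phase. The phases need not
be chosen measurably, since they do not occur at either end of
\eqref{E:num}.

To compare with \cite{AAFG}, put $R=r/(1+r)$. Then $u/(1+r)=x-R(x+y)$ and
$v/(1+r)=y-R(x+y)$ are the vectors used there, and \eqref{E:num} is
equivalent to the pointwise estimate proved there. That proof shows that
\[
s\longmapsto\big||a-s(a+b)|-|b-s(a+b)|\big|
\]
is nonincreasing on $[0,1/2]$ for all scalars $a,b$. It rotates and reorders
$a,b$ into a normal form, treats two cases when they are real, and otherwise
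asks the reader to verify that a difference of two square roots has no
critical point. Lines \eqref{E:swap} and \eqref{E:num} replace all of these
steps. We also do not need to identify the phase at which $d(x,y)$ is
attained, as \eqref{E:den} uses only the trivial bound $d(x,y)\leq\|x-y\|$.

The consequences drawn in \cite{AAFG} now follow just as they do there. We
include them for completeness. The second was known earlier; see
\cite{AG,CCD}. Let
\[
X=\{(x,y)\in H\times H:\ x\perp y,\ \|y\|\leq\|x\|=1\}.
\]

\begin{cor}\label{C:ortho}
For a continuous frame of a Hilbert space $H\neq\{0\}$, the following are
true.
\begin{enumerate}
\item The frame does $C$-stable phase retrieval exactly when $\Psi\geq1/C$
on $X$.
\item If $\dim H<\infty$ and the frame does phase retrieval, then it does
$C$-stable phase retrieval for some $C$.
\end{enumerate}
\end{cor}

\begin{proof}
Condition \eqref{E:stable} says that $\Psi\geq1/C$ wherever $\Psi$ is
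defined, so (1) follows from Theorem \ref{T:ortho}. In (2), the set $X$ is
compact and $d\geq1$ on $X$ by \eqref{E:pyth}. Thus $\Psi$ is continuous and
strictly positive on $X$, and it has a positive minimum there.
\end{proof}

\section{Stable phase retrieval by operators}\label{S:op}

The pair $x_o,y_o$ was built without reference to the frame, and
\eqref{E:swap} remains true for unit vectors in any inner product space.
One pair therefore serves for all measurements of the form $\|Tx\|$ at once.

\begin{prop}\label{P:op}
Suppose that $d(x,y)>0$, and let $x_o,y_o$ be the vectors constructed in the
proof of Theorem \ref{T:ortho}. Every linear map $T$ from $H$ into an inner
product space satisfies
\[
\frac{\big|\|Tx_o\|-\|Ty_o\|\big|}{d(x_o,y_o)}
\leq\frac{\big|\|Tx\|-\|Ty\|\big|}{d(x,y)}.
\]
\end{prop}

\begin{proof}
We may suppose that $T\neq0$. Adjust the phase of $y$ and define $r,u,v$ as
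before. Write $Tx=p\alpha$ and $Ty=q\beta$ with $p,q\geq0$ and unit vectors
$\alpha,\beta$. Both $Tv=q\beta-rp\alpha$ and $q\alpha-rp\beta$ have squared
norm $q^2+r^2p^2-2rpq\operatorname{Re}\langle\alpha,\beta\rangle$. Hence
\[
\big|\|Tu\|-\|Tv\|\big|\leq\|(p-q)(\alpha+r\beta)\|
\leq(1+r)\big|\|Tx\|-\|Ty\|\big|.
\]
Together with \eqref{E:den}, this proves the inequality with $(u,v)$ in place
of $(x_o,y_o)$. Reordering and rescaling the pair does not change the
quotient.
\end{proof}

Apply Proposition \ref{P:op} to each member of a family $(T_j)_{j\in J}$ and
take the $\ell_s(J)$ norm, where $1\leq s\leq\infty$. It follows that the
inequality
\[
d(x,y)\leq C\big\|(\|T_jx\|-\|T_jy\|)_{j\in J}\big\|_{\ell_s(J)}
\]
holds for all pairs as soon as it holds for orthogonal pairs. When the $T_j$
are orthogonal projections, this is the reduction for phase retrieval by
projections. When $T_j=|A_j|^{1/2}$ for bounded self-adjoint semidefinite
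operators $A_j$, we have $\|T_jx\|=|\langle A_jx,x\rangle|^{1/2}$, and we
recover \cite[Theorem 1.9(2)]{NPSY}.

\end{document}
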